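# Self-Consuming Generative Models with Co-Evolving Preferences: Sharp Thresholds from Convergence to Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model that is retrained on outputs selected by its users also changes the preferences behind those selections. Mixing real data into training is the standard way to stabilize this loop, but convergence was known only when the synthetic fraction $\eta$ is exponentially small in the choice sharpness $\tau$. We show that when users choose among $K<\infty$ candidates, the worst-case behavior is governed by the gain $g=\frac{K-1}{K}\frac{\eta\tau}{1-\eta}$.

If $g>d$, then *every* flow on the sphere $S^{d-1}$ occurs on an attracting set of the loop, up to a rescaling of time and an arbitrarily small $C^1$ error. This holds at every preference adaptation rate, provided $d\le4$ or $\eta\le1/K$. In particular, the loop can have several stable equilibria when $g>1$, cycle when $g>2$, and be chaotic when $g>4$.

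The thresholds $g=d$ are sharp. For slowly adapting users, $g<1$ forces a unique globally attracting equilibrium, $g<2$ forces every trajectory to converge, and $g<d$ excludes invariant $(d-1)$-spheres. We prove this converse for pairwise choice whenever $\eta<1/2$, and for every $K$ when $\eta$ is small. Without real data, every trajectory approaches the set of equilibria, so it is the real data that makes sustained oscillation possible.

## 1 Introduction

The training data of a generative model now routinely includes outputs of its predecessors. Such *self-consuming* loops can degrade the model [1, 2], and the usual remedy is to keep real data in the mixture [3]. When users decide which outputs are kept, retraining also optimizes their preferences [4]. Here too, real data has been shown to stabilize the loop [4, 5, 6].

These results treat preferences as fixed. Wei, Xie, Zhu and Zhang [7] recently introduced a model in which preferences drift toward what the generator produces. They asked when the coupled system converges, and how the answer depends on the choice set size $K$, the synthetic fraction $\eta$ and the features. They proved local lock-in for $\eta=1$, and global convergence when

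$$\eta\,\big[(2+4\tau)e^{4\tau}+4e^{2\tau}\big]<1 .$$

At the sharpness $\tau=5$ of their experiments, this requires $\eta<10^{-10}$. The range between the two extremes was left open. Since the model moves toward the users and the users move toward the model, one might expect the system to settle throughout this range, with only the location of the limit in doubt.

This paper shows that the system need not settle, and identifies where each kind of behavior begins. Put

$$g=\frac{K-1}{K}\cdot\frac{\eta\tau}{1-\eta}.$$

| Threshold | Below it, in every instance | Above it, in some instance |
|---|---|---|
| $g=1$ | one globally attracting equilibrium | two stable equilibria |
| $g=2$ | every trajectory converges | an attracting cycle |
| $g=d$ | no invariant $(d-1)$-sphere | any prescribed flow on an attracting $(d-1)$-sphere |

The middle column assumes slow preference drift, and either $K=2$ with $\eta<1/2$ or small $\eta$. The right column holds at every drift rate, and for $d\le 4$ at every $K<\infty$ and $\eta<1$. For example, take pairwise choice with the values $\tau=5$ and drift rate $0.01$ of [7]. A unique global attractor is guaranteed for $\eta<2/7$ and for no $\eta\in(2/7,1)$. Cycles occur above $4/9$, and chaos above $8/13$.

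The next table compares this with earlier results on curated retraining.

| Work | Preferences | Condition | Role of real data |
|---|---|---|---|
| Ferbach et al. [4] | Fixed | $\eta K<1$ | Bounds the drift of the model |
| Zhao et al. [5] | Fixed, heterogeneous | $\eta K<1$, or $K=\infty$ | Gives convergence |
| Wei et al. [7] | Co-evolving | $\eta$ exponentially small in $\tau$ | Gives convergence |
| **This paper** | **Co-evolving** | **Sharp thresholds in $g$** | **Gives convergence at low gain, permits arbitrary dynamics at high gain** |

Appx. A covers further related work. Our contributions are the following.

- We prove that the loop is universal with a single user type, linear rewards and exact retraining (Sec. 3.3).
- We prove a sharp bound on the response of the model to preferences, and derive the matching convergence theorems (Sec. 3.2).
- We give a closed formula for the reference distribution that steers the loop to any target distribution below the first threshold (Sec. 4).

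## 2 Problem Formulation

We use the model of [7]. An *instance* consists of a finite set $\mathcal X$, a feature map $\varphi:\mathcal X\to\mathbb R^D$ with $|\varphi(x)|=1$, and a reference distribution $p_{\rm ref}\in\mathcal P(\mathcal X)$. Here $|\cdot|$ is the Euclidean norm. Write $\bar\varphi(p)=\sum_xp(x)\varphi(x)$.

**Preferences and curation.** A preference is a vector $w$ in the unit ball $\mathcal W\subset\mathbb R^D$. It assigns the reward $r_w(x)=\langle w,\varphi(x)\rangle$. The user sees $K\ge2$ independent samples from the model $p$ and keeps one, with probability proportional to $e^{\tau r_w}$, where $\tau>0$. The kept sample has law $\mathcal C(p,w)=p\,H^K_{p,w}$, where

$$H^K_{p,w}(x)=\mathbb E_{x_2,\dots,x_K\sim p}\left[\frac{Ke^{\tau r_w(x)}}{e^{\tau r_w(x)}+\sum_{k=2}^Ke^{\tau r_w(x_k)}}\right].$$

The case $K=2$ is Bradley–Terry choice. The limit $K=\infty$ is $H^\infty_{p,w}=e^{\tau r_w}/\mathbb E_pe^{\tau r_w}$.

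**Coupled dynamics.** Given a synthetic fraction $\eta\in(0,1]$ and an adaptation rate $\beta\in(0,1]$, one round is the map $T:(p_t,w_t)\mapsto(p_{t+1},w_{t+1})$ with

$$p_{t+1}=(1-\eta)p_{\rm ref}+\eta\,\mathcal C(p_t,w_t),\qquad w_{t+1}=(1-\beta)w_t+\beta\bar\varphi(p_{t+1}).\tag{1}$$

The projection onto $\mathcal W$ in [7] is never active, by convexity. An *equilibrium* is a fixed point of $T$. An *invariant sphere* is a $C^1$-embedded sphere that $T$ maps diffeomorphically onto itself.

**Gains.** For finite $K$ and $\eta<1$, put

$$b=\frac{K-1}K,\qquad q=\eta K,\qquad g=\frac{b\eta\tau}{1-\eta},\qquad \bar g=\frac{b\eta\tau}{1-q}\quad(\text{if }q<1).$$

**Objective.** For given $(K,\eta,\tau,\beta)$, we ask which long-run behaviors occur as the instance varies.

## 3 Long-Term Behavior of the Coupled Dynamics

We first treat two limiting cases in which the loop has a potential. We then turn to mixed training with a finite choice set, below and above the thresholds.

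### 3.1 Retraining without reference data or with unlimited choice

**Proposition 3.1 (Two cases with a potential).** *If $\eta=1$ or $K=\infty$, then every limit point of every trajectory is an equilibrium.*

The proof, in Appx. B.1, adapts classical potentials from population genetics [10]. The proposition serves as a baseline: sustained oscillation needs both reference data and a finite choice set. From now on, $K<\infty$ and $0<\eta<1$.

### 3.2 Retraining on mixed data below the thresholds

We begin by freezing $w$. For $q<1$ the model update is then a contraction, as shown in [5]. Write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 3.2 (Sensitivity of the frozen-$w$ equilibrium).** *Let $q<1$. For every $w\in\mathbb R^D$, the model update is a $q$-contraction in $\ell_1$. Its fixed point $P(w)$ is analytic in $w$, and $\|P(w)-P(w')\|_1\le\bar g|w-w'|$. The response map $F(w)=\bar\varphi(P(w))$ satisfies $\|DF\|_*\le\bar g$. Moreover $DF=G_0+G_1$, where $G_0$ is symmetric positive semidefinite and $\|G_1\|_*\le q\bar g$.*

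The proof is in Appx. B.2. The constant $\bar g$ allows curation to amplify a perturbation by a factor $K$ in every round. Exact thresholds need a finer estimate.

**Proposition 3.3 (Sharp trace bound).** *For each $K$ there is $\eta_0(K)\in(0,1/K)$ with the following property. Let $q<1$, and put $g_*=g$ if $K=2$ or $\eta\le\eta_0(K)$, and $g_*=\bar g$ otherwise. Then for every instance, every $w$ and every orthogonal projection $\Pi$,*

$$\operatorname{tr}\big(\Pi\,DF(w)\big)\le g_* .$$

The proof is in Appx. B.3. The bound says that all feature directions share one feedback budget. Preferences relax at unit rate in every direction, so keeping $d$ directions active costs a budget of $d$.

**Theorem 3.4 (Convergence and limits on complexity).** *Let $q<1$. The following hold for every instance.*

1. *If $\bar g<1$, then for every $\beta$ all trajectories converge geometrically to a unique equilibrium.*
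2. *Suppose that*
$$g_*+2\beta\,\frac{q\bar g(3+\bar g)}{1-q}<2 .\tag{2}$$
*Then there are finitely many equilibria, and every trajectory converges to one of them. If also $g_*<1$, the equilibrium is unique.*
3. *Let $d\ge2$ be an integer with $g_*<d$. There is $\beta_0=\beta_0(K,\eta,\tau,d)>0$ such that no invariant $(d-1)$-sphere exists when $\beta\le\beta_0$.*

The proof is in Appx. B.4. At a fixed gain below 2, condition (2) holds once either $\beta$ or $\eta$ is small.

### 3.3 Retraining on mixed data above the thresholds

**Definition 3.5 (Realization).** Let $V$ be a $C^1$ vector field on the unit sphere $S^{d-1}\subset\mathbb R^d$. An instance *realizes $V$ to accuracy $\varepsilon$* if there are a $C^1$ embedding $\iota:S^{d-1}\to\mathcal P(\mathcal X)\times\mathcal W$, a diffeomorphism $R$ of $S^{d-1}$ and a step $\delta\in(0,\varepsilon)$ such that:

1. $T\circ\iota=\iota\circ R$ and $\|(R-\mathrm{id})/\delta-V\|_{C^1}<\varepsilon$;
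2. $\iota(S^{d-1})$ is asymptotically stable;
3. the first $d$ coordinates of the preference at $\iota(\theta)$ form a positive multiple of $\theta$.

Thus an open set of initial states is attracted to a sphere on which the direction of the user's preference follows $V$.

**Theorem 3.6 (Universality).** *Let $2\le K<\infty$, $\eta\in(0,1)$, $\tau>0$ and $\beta\in(0,1]$. Let $d\ge1$ be an integer with $g>d$, and suppose that $d\le4$ or $\eta\le1/K$. Then for every $C^1$ vector field $V$ on $S^{d-1}$ and every $\varepsilon>0$, some instance realizes $V$ to accuracy $\varepsilon$. So does every instance with sufficiently close features and reference weights.*

The proof is in Appx. B.5. Its main idea is that the response $F$ is the pullback of one fixed differential form on the space of moments of the reward distribution. For finite $K$, the exterior derivative of this form has infinite rank. The moments of $p_{\rm ref}$ can therefore be tuned to cancel the mutual attraction along a sphere and leave any prescribed field behind.

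**Corollary 3.7 (Multistability, cycles and chaos).** *Fix any finite $K\ge 2$, $\eta\in(0,1)$ and $\beta\in(0,1]$. Each of the following occurs for a nonempty open set of instances.*

1. *If $g>1$: two asymptotically stable equilibria.*
2. *If $g>2$: an attracting invariant circle that contains no equilibrium.*
3. *If $g>4$: an attracting set on which every orbit has a positive Lyapunov exponent.*

The proof is in Appx. B.6. Since $g\to\infty$ as $\tau\to\infty$, no real-data share strictly between 0 and 1 guarantees convergence for all users. Since $g\to\infty$ as $\eta\to1$, any sufficiently small positive share permits chaos, however noisy the users' choices are.

Theorems 3.4 and 3.6 together give the exact thresholds, because $g=d$ is equivalent to $\eta=d/(d+b\tau)$.

**Corollary 3.8 (Exact critical fractions).** *Let $\eta_d=d/(d+b\tau)$. Suppose that $K=2$ and $\tau>2d$, or that $\tau$ is so large that $\eta_d\le\eta_0(K)$. Consider the following properties:*

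- *for $d=1$, that there is a unique globally attracting equilibrium;*
- *for $d=2$, that every trajectory converges;*
- *for $d\ge2$, that there is no invariant $(d-1)$-sphere.*

*If $\eta<\eta_d$, the property holds for all instances once $\beta$ is small enough. If $\eta_d<\eta\le1/K$, or if $d\le4$ and $\eta_d<\eta<1$, then for every $\beta$ it fails for some instance.*

## 4 Steering Equilibria below the First Threshold

Wei et al. [7] choose $p_{\rm ref}$ through a worst-case relaxation, because the equilibrium has no closed form as a function of $p_{\rm ref}$. The inverse function does have one, and Theorem 3.4 turns it into a global guarantee.

**Proposition 4.1 (Exact steering).** *Let $q<1$, and suppose that $\bar g<1$, or that $g_*<1$ and (2) holds. For every target $p^\star\in\mathcal P(\mathcal X)$, exactly one reference distribution makes $p_t\to p^\star$ from every initial state. It is*

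$$p_{\rm ref}(x)=p^\star(x)\,\frac{1-\eta H^K_{p^\star,\bar\varphi(p^\star)}(x)}{1-\eta}.$$

*Proof.* The formula is the equilibrium equation for $(p^\star,\bar\varphi(p^\star))$, solved for $p_{\rm ref}$. It defines a distribution because $\eta H^K\le q<1$ and $\mathbb E_{p^\star}H^K=1$. Theorem 3.4 gives convergence. ∎

## 5 Discussion

The thresholds are worst-case statements about the population-level model (1). The instances in Theorem 3.6 may be large, and their attracting spheres are small and traversed slowly, although the preference direction ranges over the whole sphere. We make no claim about how often such instances arise in deployed systems.

Several cases remain open. For $K\ge3$ and $\eta_0(K)<\eta<1/K$, our two bounds on the critical gain differ by the factor $(1-\eta)/(1-\eta K)$. We have no converse for $\eta\ge1/K$, and exactness requires slow drift. We do not treat $g=d$, and we do not claim that $4$ is the smallest gain that permits chaos.

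## 6 Conclusion

With co-evolving preferences and a finite choice set, reference data has two effects. It lowers the feedback gain, and it removes the potential that the purely synthetic loop has. In the regimes covered by our converse, the gain determines exactly which spheres the loop can sustain, and each such sphere can carry any flow. Guarantees for retraining should therefore relate the share of real data to the sharpness of user choice.

## Appendix A. Related Work

**Self-consuming loops with curation.** The curation operator is due to Ferbach et al. [4]. Later work treats heterogeneous raters [5], interacting models [6] and several fixed rewards [8]. Preference drift under recommendation from a fixed catalogue is studied in [11]. The coupled model (1), and the strategy of first freezing $w$, come from [7].

**Selection and mutation.** With $K=\infty$ and fixed $w$, the model update is Kingman's house-of-cards model [9]. Hofbauer [10] showed that mutation of this type preserves the gradient structure of the classical selection equation, while general mutation can create cycles. In (1) the mutation is of house-of-cards type, and the gradient structure is lost because selection takes place in finite groups.

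**Universality.** Arbitrary dynamics have been found in competitive systems [12] and in replicator dynamics [14]. In those settings the interaction can be chosen freely. Here the interaction is fixed, and only the data can be chosen. Prescribing dynamics on a centre manifold is an established method; see [13].

**Volume contraction.** That area contraction forces a flow to converge is due to Smith [15] and Li and Muldowney [16]. Appx. B.4 uses this principle and the associated Stokes argument, in a quantitative form suited to the map (1). The input specific to curated retraining is Proposition 3.3.

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Write $(p',w')=T(p,w)$ and $v=w'-w$, so that $\bar\varphi(p')=w+v/\beta$.

**Case 1: $\eta=1$.** Let $\Psi=\langle w,\bar\varphi(p)\rangle-|w|^2/2$. Its increment is $\operatorname{Cov}_p(H,r_w)+(1/\beta-1/2)|v|^2$. The weight $H$ is an increasing function of the reward, with Lipschitz constant $\tau e^{2\tau}$. Hence

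$$\tau e^{2\tau}\operatorname{Cov}_p(H,r_w)\ge\operatorname{Var}_pH\ge\|p'-p\|_1^2 .$$

**Case 2: $K=\infty$ and $\eta<1$.** After one round, the support of $p$ is constant and contains that of $p_{\rm ref}$. Let

$$\Psi=\eta\log\mathbb E_pe^{\tau r_w}+(1-\eta)\mathbb E_{p_{\rm ref}}[\log p+\tau r_w]-\tfrac\tau2|w|^2 .$$

By Jensen's inequality, the increment of $\log\mathbb E_pe^{\tau r_w}$ is at least $\mathbb E_{\mathcal C(p,w)}[\log(p'/p)+\tau r_v]$. So $\Psi$ increases by at least $\mathrm{KL}(p'\|p)+\tau(1/\beta-1/2)|v|^2$.

In both cases $\Psi$ is bounded above, so the steps tend to zero. By continuity of $T$, limit points are fixed. ∎

### B.2 Proof of Lemma 3.2

Fix $(p,w)$ and draw $x_1,\dots,x_K$ independently from $p$. For a scalar or vector function $\psi$ write $\psi_k=\psi(x_k)$. Put $a=e^{\tau r_w}$ and $\pi_k=a_k/\sum_ja_j$, and define

$$\mathsf Q\psi(x)=\mathbb E\Big[\sum_k\pi_k\psi_k\,\Big|\,x_1=x\Big],\qquad \mathcal E(\psi,f)=\tfrac12\,\mathbb E\sum_{j\ne k}\pi_j\pi_k\langle\psi_j-\psi_k,f_j-f_k\rangle .$$

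The operator $\mathsf Q$ is Markov. Differentiating $\mathbb E_{\mathcal C(p,w)}\psi=\mathbb E\sum_k\pi_k\psi_k$ gives, for scalar $\psi$,

$$\sum_x\psi\,d\mathcal C=K\sum_x(\mathsf Q\psi)\,dp+\tau\,\mathcal E(\psi,\langle dw,\varphi\rangle).\tag{3}$$

Put $s^2=\mathbb E\sum_k(\pi_k-1/K)^2$ and $W(f,f')=\mathbb E\sum_{j\ne k}\pi_j\pi_k\langle f_j,f'_k\rangle$. Expanding the square gives

$$b-\mathcal E(f,f)=s^2+\mathbb E\sum_k\pi_k(1-\pi_k)(1-|f_k|^2)+W(f,f).\tag{4}$$

The form $W$ is positive semidefinite, since

$$W(f,f)=K(K-1)\int_0^\infty y\,\big|\mathbb E_p[afe^{-ya}]\big|^2\,(\mathbb E_pe^{-ya})^{K-2}\,dy .$$

So $\mathcal E(f,f)\le b$ when $|f|\le1$. By Cauchy–Schwarz, $|\mathcal E(\psi,f)|\le b\sup|\psi|\sup|f|$. With (3), this yields

$$\eta\|\mathcal C(p,w)-\mathcal C(p',w')\|_1\le q\|p-p'\|_1+(1-q)\bar g\,|w-w'|.\tag{5}$$

This proves the contraction and the Lipschitz bound on $P$. Analyticity follows from the implicit function theorem.

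Now take $p=P(w)$, so that $dP=\eta\,d\mathcal C$. Apply (3) to the components of $\psi=(I-q\mathsf Q)^{-1}\varphi$. For every matrix $O$ we obtain

$$\operatorname{tr}(DF\,O)=\eta\tau\,\mathcal E(\psi,O^\top\varphi).\tag{6}$$

Since $|\psi|\le1/(1-q)$, we get $\|DF\|_*\le\bar g$. The splitting $\psi=\varphi+(\psi-\varphi)$, in which $|\psi-\varphi|\le q/(1-q)$, gives $G_0$ and $G_1$. ∎

### B.3 Proof of Proposition 3.3

The bound $\bar g$ is contained in Lemma 3.2. For the bound $g$, apply (6) with $O=\Pi$. It suffices to prove, for arbitrary $p$, positive $a$ and vector-valued $f$,

$$|f|\le1,\quad\psi=(I-q\mathsf Q)^{-1}f\qquad\Longrightarrow\qquad\mathcal E(\psi,f)\le\frac b{1-\eta}.\tag{7}$$

**Part 1: $K=2$ and $q<1$.** By continuity, assume that all $p_x>0$ and that the $a_x$ are distinct. Steps 1–3 treat one scalar component of $f$.

*Step 1: splitting off a diagonal term.* Put $\rho_x=qp_xa_x$ and define the rational functions

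$$\Delta(z)=1-q+\sum_x\frac{\rho_x}{z+a_x},\qquad n(z)=\sum_x\frac{\rho_x\psi_x}{z+a_x},\qquad G=\frac n\Delta .$$

The equation $f=\psi-q\mathsf Q\psi$ reads $f_x=\Delta(a_x)\psi_x-n(a_x)$. Also $\eta\mathcal E(\psi,f)=\sum_xp_xa_xf_x\,[n'(a_x)-\Delta'(a_x)\psi_x]$. Substituting $\psi_x=f_x/\Delta(a_x)+G(a_x)$ gives

$$\eta\,\mathcal E(\psi,f)=\sum_xp_x\frac{-a_x\Delta'(a_x)}{\Delta(a_x)}f_x^2+\frac Sq,\qquad S=\sum_x\rho_xf_x\Delta(a_x)G'(a_x).\tag{8}$$

We show that $S\le0$.

*Step 2: moving to the imaginary axis.* Write $z=\xi+iy$. On $\xi\ge0$ we have $\operatorname{Re}\Delta\ge1-q>0$. In this half-plane the function

$$[\Delta(z)n(-z)-n(z)\Delta(-z)]\,\Delta(z)G'(z)$$

is $O(|z|^{-3})$, and its only poles are the $a_x$. Their residues sum to $-S$. On the imaginary axis the function equals $-2|\Delta|^2v\,\Delta\,\partial_yG$, where $v=\operatorname{Im}G$. The residue theorem and the Cauchy–Riemann equations give

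$$S=-\frac2\pi\int_0^\infty v\,\mathsf Lv\,dy,\qquad\mathsf L=-|\Delta|^2\big(\operatorname{Re}\Delta\;\partial_\xi+\operatorname{Im}\Delta\;\partial_y\big).$$

Here and below, single integrals are taken along $\xi=0$.

*Step 3: positivity.* We use a ground-state substitution. On the real axis $\Delta$ decreases between its poles, so it has one zero $-\hat a_x$ immediately to the left of each pole $-a_x$. Therefore

$$\Delta=(1-q)\prod_x\frac{z+\hat a_x}{z+a_x},\qquad\frac1\Delta=\frac1{1-q}-\sum_x\frac{d_x}{z+\hat a_x},\qquad G=\sum_x\frac{c_x}{z+\hat a_x},$$

with $\hat a_x>a_x$, $d_x>0$ and $c_x$ real. These formulas have three consequences.

- The harmonic functions $v_0=\operatorname{Im}(1/\Delta)$ and $\chi=-\operatorname{Im}(\Delta^2)$ are positive in the quadrant $\xi\ge0$, $y>0$, and vanish on $y=0$.
- The ratio $r=v/v_0$ is smooth and bounded on the closed quadrant.
- On the positive imaginary axis, $\nu:=\mathsf Lv_0=-\frac12\partial_y|\Delta|^2\ge0$.

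Put $U=r^2v_0=v^2/v_0$. Since $v$ and $v_0$ are harmonic, $\nabla^2U=2v_0|\nabla r|^2$. Since $\mathsf L$ is a derivation,

$$2v\,\mathsf Lv=U\nu+v_0\,\mathsf LU=U\nu+\tfrac12\big[-\chi U_\xi+(|\Delta|^2-\operatorname{Re}(\Delta^2))U_y\big].$$

Integrate by parts in $y$, using $\partial_y\operatorname{Re}(\Delta^2)=\chi_\xi$, and then apply Green's identity in the quadrant:

$$2\int_0^\infty v\,\mathsf Lv\,dy=2\int_0^\infty U\nu\,dy+\frac12\int_0^\infty(U\chi_\xi-\chi U_\xi)\,dy=2\int_0^\infty U\nu\,dy+\iint\chi v_0|\nabla r|^2\ge0 .$$

No other boundary terms appear. Indeed, $U$ and $\chi$ vanish on $y=0$, they are $O(|z|^{-1})$, and their gradients are $O(|z|^{-2})$. Hence $S\le0$.

*Step 4: the diagonal term.* Put $\theta_x=\mathbb E[\pi_1\mid x_1=x]$, which has mean $1/2$ under $p$. Then $\Delta(a_x)=1-q\theta_x$, and

$$-a_x\Delta'(a_x)=q\,\mathbb E[\pi_1(1-\pi_1)\mid x_1=x]\le q\theta_x(1-\theta_x).$$

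The function $\frac{\theta(1-\theta)}{1-q\theta}=\theta-\frac{(1-q)\theta^2}{1-q\theta}$ is concave on $[0,1]$. Sum (8) over the components of $f$ and apply Jensen's inequality:

$$\eta\,\mathcal E(\psi,f)\le\frac{q/4}{1-q/2}=\frac{\eta b}{1-\eta}.$$

**Part 2: any $K$ and small $\eta$.** Constants in this part depend only on $K$, and $\|\cdot\|_j$ is the $L^j(p)$ norm. Assume $q\le1/2$, so that $|\psi|\le2$. Put

$$\mathcal D=b-\mathcal E(f,f),\qquad m=|\mathbb E_pf|,\qquad\kappa=\mathbb E_p(1-|f|^2).$$

We first show that $s^2+\kappa+m^2=O(\mathcal D)$, using the three nonnegative terms of (4). The first gives $s^2\le\mathcal D$. Next, $|\pi_1-1/K|\le1/(2K)$ outside an event of probability $O(s^2)$, so the second gives $\kappa=O(\mathcal D)$. Finally, Cauchy–Schwarz for $W$, applied to each component of $f$ and the constant 1, gives $|\mathbb E\sum_k\pi_k(1-\pi_k)f_k|^2\le\mathcal D$. The vector on the left is $b\,\mathbb E_pf+O(s)$, so $m^2=O(\mathcal D)$.

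Now let $\mathsf R\psi(x)=K\,\mathbb E[\sum_k(\pi_k-1/K)\psi_k\mid x_1=x]$. This operator kills constants. It has norm $O(s)$ from $L^\infty$ to $L^2$, and from $L^2$ to $L^1$. With $\chi=\eta\mathsf R\psi$, the equation for $\psi$ becomes

$$(1-\eta)\psi=f+\chi+\text{const},\qquad\text{so}\qquad\chi=\tfrac\eta{1-\eta}\mathsf R(f+\chi).$$

Hence $\|\chi\|_2=O(\eta s)$ and $\|\chi-\frac\eta{1-\eta}\mathsf Rf\|_1=O(\eta^2s^2)$. Replacing $\pi_j\pi_k$ by $K^{-2}$ in $\mathcal E$ gives

$$\mathcal E(\chi,f)=b\operatorname{Cov}_p(\chi,f)+O(\eta s^2)=\tfrac{b\eta}{1-\eta}\mathbb E_p\langle\mathsf Rf,f\rangle+O(\eta\mathcal D).$$

We have

$$\tfrac1K\mathbb E_p\langle\mathsf Rf,f\rangle=\mathbb E\big[(\pi_1-\tfrac1K)(|f_1|^2-1)\big]+(K-1)\,\mathbb E\big[(\pi_2-\tfrac1K)\langle f_1,f_2\rangle\big].$$

The first term is $O(s\sqrt\kappa)$. By symmetry and $\sum_k\pi_k=1$, the last expectation is $-\frac{K-2}2\mathbb E[(\pi_3-\frac1K)\langle f_1,f_2\rangle]$, read as zero if $K=2$. Writing $\pi_3=\int_0^\infty a_3e^{-y\sum_ka_k}dy$ shows that $\mathbb E[\pi_3\langle f_1,f_2\rangle]\ge0$. So the last expectation is at most $m^2/2$. Altogether,

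$$(1-\eta)\mathcal E(\psi,f)=\mathcal E(f,f)+\mathcal E(\chi,f)\le b-\mathcal D+O(\eta\mathcal D),$$

which is at most $b$ for $\eta\le\eta_0(K)$. ∎

### B.4 Proof of Theorem 3.4

**Part 1: contraction.** By (5), one round multiplies the pair $(\|p-p'\|_1,|w-w'|)$ by at most the nonnegative matrix

$$\begin{pmatrix}q&(1-q)\bar g\\\beta q&1-\beta+\beta(1-q)\bar g\end{pmatrix}.$$

If $\bar g<1$, this matrix strictly decreases both entries of $(\sqrt{\bar g},1)$. So $T$ is a contraction in a weighted maximum norm.

The other two parts use the following classical observation.

($\star$) *Let $T$ be a smooth self-map of a convex set such that $\Lambda^dDT^n\to0$ uniformly, where $\Lambda^d$ is the $d$-th exterior power and $d\ge2$. Then $T$ has no invariant $(d-1)$-sphere.*

Indeed, given such a sphere $\Sigma$, choose a smooth $(d-1)$-form $\alpha$ with $\int_\Sigma\alpha\ne0$. By Stokes' theorem, $\pm\int_\Sigma\alpha=\int_\Sigma(T^n)^*\alpha$ is the integral of $(T^n)^*d\alpha$ over a cone on $\Sigma$. This tends to zero, a contradiction.

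**Part 2: convergence.** Let $X(w)=F(w)-w$, and let $\Phi_t$ be its flow on $\mathbb R^D$. Equilibria of (1) correspond to zeros of $X$. By Proposition 3.3, $\Phi_t$ multiplies areas by at most $e^{-(2-g_*)t}$.

*Step 1: a potential.* Let $\alpha=\langle X,dw\rangle$. Only $G_1$ contributes to $d\alpha$, so $|d\alpha(\xi,\zeta)|\le q\bar g|\xi\wedge\zeta|$. The 2-forms $\Omega_L=\int_0^L\Phi_t^*d\alpha\,dt$ therefore converge uniformly to a form $\Omega$ with

$$|\Omega(\xi,\zeta)|\le\omega|\xi||\zeta|,\qquad\omega=\frac{q\bar g}{2-g_*}.$$

By Cartan's formula, $d(\alpha+\Omega_L(X,\cdot))=\Phi_L^*d\alpha$, which tends to zero uniformly. So the continuous form $\alpha+\Omega(X,\cdot)$ integrates to zero around every triangle. It equals $d\Psi$ for some $C^1$ function $\Psi$.

*Step 2: the steps are square summable.* Put $v_t=w_{t+1}-w_t$ and $e_t=p_{t+1}-P(w_t)$. Then, by (1) and Lemma 3.2,

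$$v_t=\beta\big(X(w_t)+\bar\varphi(e_t)\big),\qquad\|e_{t+1}\|_1\le q\big(\|e_t\|_1+\bar g|v_t|\big).\tag{9}$$

For $s\in[0,1]$,

$$X(w_t+sv_t)=(1/\beta-s)v_t-\bar\varphi(e_t)+F(w_t+sv_t)-F(w_t).$$

Integrate $d\Psi$ along this segment. Using $\Omega(v_t,v_t)=0$ and Lemma 3.2, we get

$$\Psi(w_{t+1})-\Psi(w_t)\ge\Big(\frac1\beta-\frac12-\frac{(q+\omega)\bar g}2\Big)|v_t|^2-(1+\omega)\|e_t\|_1|v_t| .$$

Let $A_n^2=\sum_{t<n}|v_t|^2$. By (9), $(\sum_{t<n}\|e_t\|_1^2)^{1/2}\le(2+q\bar gA_n)/(1-q)$. Summing over $t<n$ gives $\Psi(w_n)-\Psi(w_0)\ge cA_n^2-O(A_n)$, where

$$c=\frac1\beta-\frac12-\frac{(q+\omega)\bar g}2-\frac{(1+\omega)q\bar g}{1-q}\ge\frac1{2\beta}-\frac{\omega(3+\bar g)}{1-q}>0 .$$

The first inequality uses $q\bar g\le2\omega$, and the second is (2). Since $\Psi$ is bounded on $\mathcal W$, the sequence $A_n$ is bounded. Hence $v_t\to0$, $e_t\to0$ and $X(w_t)\to0$.

*Step 3: the zeros are finite in number.* The zero set of $X$ is compact. The kernel of $DX$ has dimension at most one, since $g_*<2$. Near any zero, some $D-1$ components of $X$ therefore cut out an analytic curve. On that curve the remaining component either has an isolated zero or vanishes identically. So the non-isolated zeros form a compact one-dimensional manifold without boundary. If it were nonempty, it would contain a circle fixed by $\Phi_1$, contrary to ($\star$).

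Since the zeros are finite in number and $v_t\to0$, the trajectory converges. If $g_*<1$, then $\langle X(w)-X(w'),w-w'\rangle<0$ for $w\ne w'$, so the zero is unique.

**Part 3: no invariant spheres.** Constants in this part depend only on $(K,\eta,\tau,d)$. We use the Euclidean norm for $w$ and the $\ell_1$ norm for $p$ and $e$. The map $\mathcal C$ is a polynomial of degree $K$ in $p$ whose coefficients are Luce distributions. So its first two derivatives are $O(1)$, and by implicit differentiation so are those of $P$.

The pair $(w_t,e_t)$ is a smooth function of $(p_t,w_t)$, and it smoothly determines $(p_{t+1},w_{t+1})$. It evolves by

$$w'=w+\beta\big(X(w)+\bar\varphi(e)\big),\qquad e'=\eta\,\mathcal C(P(w)+e,w')-\eta\,\mathcal C(P(w'),w').$$

We have $|w'-w|\le2\beta$. By (9), $\|e\|_1=O(\beta)$ after a number of rounds that does not depend on the initial state. From then on,

$$\partial_ww'=I+\beta DX,\qquad\|\partial_ew'\|\le\beta,\qquad\|\partial_we'\|=O(\beta),\qquad\|\partial_ee'\|\le q+O(\beta).$$

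The third bound holds because the arguments of the two terms in $e'$, and their $w$-derivatives, differ by $O(\beta)$. By Proposition 3.3, $I+\beta DX$ multiplies $d$-volumes by at most $1-\beta(d-g_*)+O(\beta^2)$.

Split the $d$-th exterior power of the tangent space into two summands. The first is spanned by wedges of $w$-vectors. The second is spanned by wedges of $w$-vectors and $e$-vectors with at least one $e$-vector. Norm each summand by the infimum of $\sum\prod_i\|z_i\|$ over representations as sums of such wedges $z_1\wedge\dots\wedge z_d$. By multilinearity, the block norms of $\Lambda^d$ of the Jacobian are bounded by the entries of

$$\begin{pmatrix}1-\beta(d-g_*)+O(\beta^2)&O(\beta)\\O(\beta)&q+O(\beta)\end{pmatrix}.$$

This matrix has spectral radius $1-\beta(d-g_*)+O(\beta^2)$, which is below 1 for small $\beta$. Now ($\star$) applies. ∎

### B.5 Proof of Theorem 3.6

Steps 1–4 construct the response map, using features in the unit ball of $\mathbb R^d$. Step 5 restores unit norms and reduces (1) to $\mathbb R^d$. Step 6 finds the sphere. Put $\gamma=b\eta/(1-\eta)$, so that $g=\gamma\tau$.

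**Step 1: a universal form.** Let $\mu$ be a distribution on a finite subset of the unit ball. For $u\in\mathbb R^d$, give the item $x$ the logit $t=\langle u,x\rangle$, meaning that its Luce weight is $e^t$. At $u=0$ the model update is $p\mapsto(1-\eta)\mu+\eta p$. For every $\eta<1$, the implicit function theorem therefore gives a fixed point $P(u)$, analytic in $(u,\mu)$ near $u=0$. It has the form

$$P(u)(x)=\mu(x)h(t),\qquad h(t)=\frac{1-\eta}{1-\eta H(t)},$$

where $H(t)$ is the curation weight of an item with logit $t$ against competitors drawn from $P(u)$.

Let $m_n(u)=\sum_x\mu(x)\langle u,x\rangle^n$. Assign weight 1 to $t$ and weight $n$ to $m_n$. The Taylor series of $H$ is a series in $t$ and the moments $\sum_x\mu(x)h(t)t^n$, $n\ge1$. The weight-$j$ part of such a moment involves only the weight-$(j-n)$ part of $h$. Induction on the weight gives an expansion

$$h(t)=\sum_{n\ge1}n\,c_n(m_1,m_2,\dots)\,t^{n-1},$$

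where the formal series $c_n$ depend only on $K$ and $\eta$. With $F_\mu(u)=\sum_xP(u)(x)\,x$, we obtain the identity of Taylor series

$$\langle F_\mu(u),du\rangle=\sum_nc_n(m(u))\,dm_n(u).\tag{10}$$

On finitely supported sequences, define

$$B(\xi,\zeta)=\sum_{k,n}\partial_kc_n(0)\,\xi_k\zeta_n,\qquad\Omega(\xi,\zeta)=B(\xi,\zeta)-B(\zeta,\xi).$$

Call a sequence *even* or *odd* if it is supported on indices of that parity.

**Step 2: nondegeneracy.** We prove two claims.

(a) *$c_n(0)\ne0$ for infinitely many even $n$ and infinitely many odd $n$.*

(b) *$\Omega$ has infinite rank when each of its arguments is restricted to a prescribed parity.*

When all moments vanish, $h$ is the following nonconstant Möbius function of $a=e^t$:

$$h_0(a)=(1-\eta)\frac{a+K-1}{(1-q)a+K-1}.$$

Since $|1-q|<K-1$, its pole, possibly at infinity, lies outside the closed unit disc. So $h_0(a)\pm h_0(1/a)$ are nonconstant. They are periodic in complex $t$, hence are not polynomials in $t$. This proves (a).

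For (b), let the logit have law $(1-\epsilon)\delta_0+\epsilon\delta_{t'}$ under $\mu$, so that $m_k=\epsilon t'^k$. Put $a'=e^{t'}$. The fixed point gives mass $\epsilon h_0(a')+O(\epsilon^2)$ to $t'$. Differentiating $h$ at $\epsilon=0$ yields

$$\sum_{k,n}n\,\partial_kc_n(0)\,t^{n-1}t'^k=C_0\,h_0(a)^2h_0(a')\Big[\frac a{a+a'+K-2}-\frac a{a+K-1}\Big],$$

where $C_0=\eta K(K-1)/(1-\eta)$. Differentiate in $t'$ and antisymmetrize. The series $A=\sum nk\,\Omega_{kn}t^{n-1}t'^{k-1}$ is then a rational function of $(a,a')$. Apart from lines on which $a$ or $a'$ is constant, its only pole is $a+a'+K-2=0$. The leading term there is

$$-C_0\,h_0(a)h_0(a')\,[h_0(a)-h_0(a')]\,\frac{aa'}{(a+a'+K-2)^2}.$$

This is a double pole, because $h_0$ is injective.

Each parity block of $\Omega$ is generated by a signed sum of the four functions $A(a^{\pm1},a'^{\pm1})$. We check that the double pole survives in this sum. For $K>2$ the four polar curves are distinct. For $K=2$, the line $a'=-a$ is shared by $A(a,a')$ and $A(1/a,1/a')$. The factor $aa'/(a+a')^2$ is the same in both, so cancellation would require $\chi(a)=\pm\chi(1/a)$, where

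$$\chi(a)=h_0(a)h_0(-a)[h_0(a)-h_0(-a)]=\frac{4\eta(1-\eta)^3\,a(1-a^2)}{(1-(1-2\eta)^2a^2)^2}.$$

This is impossible, since $\chi$ has a pole outside the closed unit disc (possibly at infinity) and none inside.

Each signed sum thus has a pole in $a$ that moves with $a'$. If its coefficient matrix had finite rank, its sections at fixed $a'$ would span a finite-dimensional space of rational functions of $a$. Such a space has only finitely many poles. This proves (b).

**Step 3: radial stability.** Suppose the moments of $\mu$ up to order four are invariant under the orthogonal group. Then $m_n=s_n|u|^n$ for $n\le4$, with $s_1=s_3=0$. Put $\varkappa=s_4/s_2^2$, $A_1=1-2/K$ and $A_2=A_1^2+2/K^2$.

At equal logits, the derivatives $\partial_1,\partial_1^2,\partial_1^3$ of $K\pi_1$ are $b$, $bA_1$ and $b(A_2-2/K)$. The derivatives $\partial_2^2$ and $\partial_1\partial_2^2$, multiplied by $K-1$, are $-bA_1$ and $-bA_2$. Under $P(u)$ the logit has mean $\gamma m_2$, variance $m_2$ and third central moment zero, each up to $O(|u|^4)$. With $y=t-\gamma m_2$, we get $h=1/(1-\gamma Y)$, where

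$$Y=\frac{H-1}b=y+\frac{A_1}2(y^2-m_2)+\frac{A_2-2/K}6y^3-\frac{A_2}2ym_2+O(|u|^4).$$

The weight-one part of $h$ is $\gamma t$. The weight-two part is even in $t$. The weight-three part is

$$\gamma t^3\Big[\frac{A_2-2/K}6+\gamma A_1+\gamma^2\Big]-\gamma m_2t\Big[\frac{A_2}2+2\gamma A_1+2\gamma^2\Big].$$

Multiplying by $t$ and averaging over $\mu$ gives

$$\langle F_\mu(u),u\rangle=\gamma m_2(1+\Gamma m_2)+O(|u|^5),\qquad\Gamma=-\frac{(3-\varkappa)A_2}6-\frac\varkappa{3K}+(\varkappa-2)\gamma(A_1+\gamma).\tag{11}$$

The uniform law on $S^{d-1}$ has $s_2=1/d$ and $\varkappa=3d/(d+2)<3$. If $d\le4$, then $\varkappa\le2$ and $\Gamma<0$. If $d>4$ and $\eta\le1/K$, then $\gamma\le1/K$, so $\gamma(A_1+\gamma)<1/K$. Since $\varkappa-2\le\varkappa/3$, again $\Gamma<0$.

By continuity and $g>d$, we can fix a thin shell $\{r_0\le|x|\le1\}$ such that every orthogonally invariant law on it satisfies

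$$gs_2>1,\qquad\kappa:=-\Gamma s_2>0 .$$

**Step 4: writing the vector field into the moments.**

*The target.* By $C^1$ approximation, we may assume that $V$ is the tangential part of a polynomial field. Split its components into even and odd parts. On the sphere, the 1-form dual to $V$ is then $\sum_{i=1}^{2d}U_i\,dZ_i$. Each $Z_i$ is a coordinate, and each $U_i$ is an even or odd polynomial. Let $n_1\ge1$ bound all their degrees.

*A symplectic family.* We choose sequences $\xi^i,\zeta^i$, supported on indices $n\ge n_1$, with three properties.

- $\xi^i$ has the parity of $U_i$, and $\zeta^i$ is odd.
- All of them are annihilated by the functionals $\xi\mapsto\sum c_n(0)\xi_n$ and $\xi\mapsto\sum nc_n(0)\xi_n$.
- $\Omega(\xi^i,\zeta^j)=\delta_{ij}$ and $\Omega(\xi^i,\xi^j)=\Omega(\zeta^i,\zeta^j)=0$.

The pairs are chosen one at a time. Each new pair must lie in subspaces of finite codimension, on which $\Omega$ does not vanish by (b).

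On the sphere put $f_n=\sum_i(\xi^i_nU_i+\zeta^i_nZ_i)$. Then

$$B(f,df)=\tfrac12\Omega(f,df)+\tfrac12dB(f,f)=\sum_iU_i\,dZ_i+dG,\qquad G=\tfrac12B(f,f)-\tfrac12\sum_iU_iZ_i .$$

By (a), there are an even and an odd index $n\ge2n_1$ with $c_n(0)\ne0$. For these two indices, let $\tilde f_n$ be $-1/c_n(0)$ times the part of $G$ with the parity of $n$. Put $\tilde f_n=0$ otherwise. On the sphere,

$$B(f,df)+\sum_nc_n(0)\,d\tilde f_n=\sum_iU_i\,dZ_i.\tag{12}$$

Each $f_n$ and $\tilde f_n$ has degree at most $n$ and the parity of $n$. We extend it from the sphere to a homogeneous polynomial of degree $n$.

Let $n_0$ exceed all indices used so far. Take it large enough that $[n_1,n_0]$ contains two indices of each parity with $c_n(0)\ne0$. For small $\sigma>0$ put

$$\epsilon=\sigma^{n_0+5},\qquad N=2n_0+10 .$$

From now on, discard the terms of (10) of weight above $N$, so that the $c_n$ are polynomials. This does not change $c_n(0)$ or $\partial_kc_n(0)$ for $k,n\le n_0$.

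*The base distribution.* Take an orthogonally invariant law with positive mass on each of $N+1$ concentric spheres in the shell, and none elsewhere. By Carathéodory's theorem, some finitely supported $\mu_*$ on these spheres has the same moments up to degree $2N$. Write these as $m_n=s_n|u|^n$, with $s_n=0$ for odd $n$.

A polynomial of degree at most $N$ that vanishes on the support of $\mu_*$ has zero mean square. It therefore vanishes on all $N+1$ spheres, and so it is zero. Consequently, the moments of orders $1,\dots,N$ can be perturbed arbitrarily by proportionally small changes of the weights of $\mu_*$.

*The perturbation.* Let $m^\sigma=(s_n\sigma^n)_n$ and $E(m)=\sum_nnc_n(m)m_n$. As $\sigma\to0$, the functionals

$$\xi\mapsto\sum_nc_n(m^\sigma)\xi_n,\qquad\xi\mapsto\sum_n\partial_nE(m^\sigma)\xi_n\tag{13}$$

converge to the two functionals above. By the choice of $n_0$, those two are independent on the sequences of either parity supported in $[n_1,n_0]$. So we can change $\xi^i,\zeta^i$ by $o(1)$ within these spaces so that (13) annihilates them exactly. Let $f^\sigma\to f$ be the resulting polynomials.

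Define $\mu_\sigma$, on the support of $\mu_*$, by requiring

$$m_n(\sigma z)=s_n\sigma^n|z|^n+\epsilon f^\sigma_n(z)+\epsilon^2\tilde f_n(z)\qquad(1\le n\le N,\ z\in\mathbb R^d).$$

The moments change by $O(\epsilon\sigma^{-n_0})$. So we can take $\mu_\sigma\to\mu_*$, and $\mu_\sigma$ is a probability distribution for small $\sigma$.

*The resulting field.* Substitute these moments into (10) and identify 1-forms with vector fields. The Taylor remainder is $O(\sigma^{N+1})=o(\epsilon^2)$, so

$$\sigma F_{\mu_\sigma}(\sigma z)=\sigma^2\phi(\sigma^2|z|^2)\,z+\epsilon\,\Theta_\sigma(z)+\epsilon^2\big(\hat V(z)+o(1)\big).$$

Here and below, errors are in $C^3(\{|z|\le2\})$. The three terms are as follows.

- $\phi$ is a polynomial, and $\phi(r)=\gamma s_2(1-\kappa r+\cdots)$ by (11).
- $\Theta_\sigma$ is a polynomial field of bounded degree with bounded coefficients.
- $\hat V$ is dual to $B(f,df)+\sum c_n(0)d\tilde f_n$. By (12), its tangential part on the unit sphere is $V$.

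On the unit sphere, the unperturbed moments are constant and equal $m^\sigma$. The tangential part of $\Theta_\sigma$ there is $\sum c_n(m^\sigma)df_n^\sigma$. By Euler's identity, the radial part of (10) is $E(m)$, so the radial part of $\Theta_\sigma$ is $\sum\partial_nE(m^\sigma)f_n^\sigma$. Both vanish by (13). Hence $\Theta_\sigma$ is $1-|z|^2$ times a polynomial field with bounded coefficients.

Put $\ell=1/\phi(\sigma^2)$ and $X(u)=\ell F_{\mu_\sigma}(u)-u$. Since $\epsilon=o(\sigma^4)$, we conclude that

$$\frac{X(\sigma z)}\sigma=\kappa\sigma^2(1-|z|^2)\big(z+o(1)\big)+\frac{\ell\epsilon^2}{\sigma^2}\big(\hat V(z)+o(1)\big).\tag{14}$$

**Step 5: the instance and its centre manifold.** Put $\rho=\sqrt{\ell/\tau}$. As $\sigma\to0$, we have $\rho\to\rho_*=(gs_2)^{-1/2}<1$. Fix an integer $J>g$. Replace each point $x$ by $2J$ items, each of reference weight $\mu_\sigma(x)/(2J)$, with unit feature vectors

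$$\big(\rho x,\ \pm\sqrt{1-\rho^2|x|^2}\,\mathbf e_j\big)\in\mathbb R^{d+J},\qquad j=1,\dots,J .$$

This is the instance. Write $w=(w^{(1)},w^{(2)})$, $u=\tau\rho w^{(1)}$ and $y=(p,w^{(2)})$, and split $T=(T_u,T_y)$ accordingly. Treat $(\mu,\rho)$ as a parameter near $(\mu_*,\rho_*)$. Let $Y(u)=(P(u),0)$, with $P(u)$ spread evenly over the copies. Then

$$T_y(u,Y(u))=Y(u),\qquad T_u(u,Y(u))=u+\beta X(u),\qquad X=\tau\rho^2F_\mu-\mathrm{id}.$$

*Spectrum.* At the parameter $(\mu_*,\rho_*)$, the state $(p_{\rm ref},0)$ is an equilibrium. Perturbations of $p$ with zero mean feature are multiplied by $\eta$. Modulo these, each eigenvalue $s$ of the feature covariance gives a block

$$\begin{pmatrix}\eta&(1-\eta)gs\\\beta\eta&1-\beta+\beta(1-\eta)gs\end{pmatrix},$$

acting on the corresponding coordinates of $(\bar\varphi(p),w)$. The block has nonnegative eigenvalues with product $\eta(1-\beta)$. Its characteristic polynomial at 1 is $\beta(1-\eta)(1-gs)$.

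In the first $d$ directions $gs=1$, and in the others $gs\le g/J<1$. So 1 is a semisimple eigenvalue of multiplicity $d$, whose eigenspace is the graph of $DY(0)$. All other eigenvalues lie in $[0,1)$. The same computation shows that the spectrum of $\partial_yT_y$ lies in $[0,1)$.

*Reduction.* We use the centre manifold theorem for maps with parameters [17, 18]. Under these spectral conditions, it gives a locally invariant graph $y=\mathcal Y(u)$ that is jointly $C^5$ in $u$ and the parameters. At the base point the graph is tangent to the eigenspace of 1. In a fixed neighborhood, the distance of an orbit from the graph is at most a geometrically decaying multiple of its initial distance.

Let $u\mapsto u+v(u)$ be the map induced on this graph, and put $e=\mathcal Y-Y$. Define matrices $M_1,M_2,M_3$ by averaging derivatives along segments: $D\mathcal Y$ from $u$ to $u+v$, and $\partial_yT_y$ and $\partial_yT_u$ from $(u,Y)$ to $(u,\mathcal Y)$. Invariance of the graph and the definition of $v$ give

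$$M_1v=(M_2-I)e,\qquad v=\beta X+M_3e .$$

Hence $[I+M_3(I-M_2)^{-1}M_1]\,v=\beta X$. At the base point we have $M_1=DY(0)$, $M_2M_1=\eta M_1$ and $M_3M_1=\beta\eta I$. Therefore $v=MX$, where $M$ is a $C^4$ matrix function of $u$ and the parameters, and its value at the base point is

$$cI,\qquad c=\frac{\beta(1-\eta)}{1-\eta+\beta\eta}>0 .$$

Combine this with (14). In the coordinate $z=u/\sigma$, the induced map is

$$z'=z+\alpha(1-|z|^2)\big(z+o(1)\big)+\delta\big(\hat V(z)+o(1)\big),\tag{15}$$

where $\alpha=c\kappa\sigma^2$ and $\delta=c\ell\epsilon^2/\sigma^2$. Both $\alpha$ and $\delta/\alpha$ tend to zero.

**Step 6: the attracting sphere.** Write $z=(1+\frac\delta\alpha r)\theta$ with $\theta\in S^{d-1}$. Let $L=1+\|\langle\hat V(\theta),\theta\rangle\|_{C^1(S^{d-1})}$. On the band $|r|\le L$, the map (15) becomes

$$r'=r+\alpha\big(-2r+\langle\hat V(\theta),\theta\rangle+o(1)\big),\qquad\theta'=\theta+\delta\big(V(\theta)+o(1)\big),\tag{16}$$

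with errors in $C^2$. For small $\sigma$ the band is mapped into its interior. Moreover, $|\partial_rr'|\le1-\frac32\alpha$ and $|\partial_\theta r'|\le\alpha L$, while $\theta'-\theta$ has derivatives of size $O(\delta)$.

The graph of an $L$-Lipschitz function $r(\theta)$ is therefore mapped to a graph with Lipschitz constant at most

$$\frac{(1-\frac32\alpha)L+\alpha L}{1-O(\delta)}\le L .$$

The vertical distance from a point to such a graph shrinks by the factor $1-\frac32\alpha+O(\delta)\le1-\alpha$. So there is a unique invariant graph in this class, and it attracts the band. The induced action on slopes contracts at the same rate, so the graph is $C^1$ by the fibre contraction theorem [19].

Substitute this graph into (16). Its slope is bounded, so the induced map satisfies $R=\mathrm{id}+\delta(V+o(1))$ in $C^1$. In particular, $R$ is a diffeomorphism. The sphere is asymptotically stable within the centre manifold. Since the distance to the centre manifold decays geometrically, it is also asymptotically stable in the full state space. On the sphere, $w^{(1)}$ is a positive multiple of $\theta$. This proves realization for small $\sigma$.

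Finally, include all feature vectors and reference weights among the parameters of the centre manifold. For fixed $\sigma$, a small change in them changes the induced map by an arbitrarily small amount in $C^3$. This change is absorbed by the last error term of (15), so nearby instances also realize $V$. ∎

### B.6 Proof of Corollary 3.7

For part 1, apply Theorem 3.6 with $d=1$. The sphere $S^0$ consists of two points, and both are fixed. For part 2, take $d=2$ and let $V$ be the unit tangent field of the circle. If $\varepsilon<1$, then $R$ has no fixed point.

For part 3, take $d=4$. Let $V$ be a smooth field on $S^3$ with a nontrivial hyperbolic attractor, such as a suspension of Plykin's attractor in a solid torus [20, 21]. Let $\Phi$ be its flow. There are a time $L$, a compact neighborhood $U$ of the attractor and a continuous field of cones on $U$ with two properties:

- $\Phi_L$ maps $U$ into its interior;
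- $D\Phi_L$ maps the cones strictly into the cones, and stretches their vectors by a factor greater than 2.

Both properties persist under $C^1$-small changes of $\Phi_L$. By Gronwall's inequality, as in the convergence proof for Euler's method, $R^k\to\Phi_L$ in $C^1$ as $\varepsilon\to0$, where $k=\lfloor L/\delta\rfloor$. For small $\varepsilon$, the set $\bigcup_{0\le j<k}R^j\big(\bigcap_{n\ge0}R^{nk}U\big)$ is therefore attracting for $R$, and every orbit in it has a Lyapunov exponent of at least $(\log2)/k$. Its image under $\iota$ is the required set. ∎
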